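\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathbb E^{\circ}}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\cg}[1]{\hat\beta^{\mathrm{CG}}_{#1}}
\newcommand{\gf}[1]{\hat\beta^{\mathrm{GF}}_{#1}}
\newcommand{\rr}[1]{\hat\beta^{\mathrm{RR}}_{#1}}
\newcommand{\loss}{\ell_{\lambda,\gamma}}
\newcommand{\risk}{\mathcal R_{\lambda,\gamma}}
\newcommand{\pure}{\mathcal R^{\mathrm{pure}}}
\newcommand{\avg}{\overline{\mathcal R}}
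\newcommand{\out}{\mathcal R^{\mathrm{out}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An exact comparison of the regularisation paths of\\ conjugate gradients and gradient flow in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hucker, Rei\ss{} and Stark bounded the prediction risk of conjugate gradients for the ridge criterion by $25.9(1+C)$ times that of gradient flow, where $C$ depends on the spectrum of the design. We show that an identity lies behind this bound. The conjugate gradient coefficients define a birth-and-death chain on the iteration indices, and gradient flow is the mean of the iterate selected by this chain. The risk of the selected iterate has a closed form for every design, signal and time. This gives its best possible comparison factor, and it reduces the factor for the original, non-randomised stopping time to $9+14.3\,C$. Under random effects the spectral factor disappears: the oracle conjugate gradient iterate has at most twice the risk of optimally tuned gradient flow or ridge regression, and the constant $2$ is optimal. We also extend the comparison to the unpenalised prediction loss and to the out-of-sample risk in arbitrary dimension.
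\end{abstract}

\section{Introduction}

Conjugate gradients (CG) are a standard solver for least squares problems. Stopped early, they also act as a regularisation method, known in statistics as partial least squares \cite{Hel}. The iterates are non-linear functions of the responses, so the usual bias-variance calculation is not available. Their error has instead been bounded from above by means of residual polynomials, following Nemirovskii \cite{Nem}; see \cite{BK,HR}. In this paper we compute the prediction risk exactly, at a suitable random iteration index.

We observe
\[
y=X\beta_0+\varepsilon,\qquad \E[\varepsilon\,|\,X]=0,\qquad \E[\varepsilon\varepsilon^\top\,|\,X]=\sigma^2I_n,
\]
with a non-zero feature matrix $X\in\R^{n\times p}$ and $\sigma>0$, where $p>n$ is allowed. For a penalty $\lambda\ge0$, the ridge regression (RR) estimator $\rr\lambda$ is the minimum-norm minimiser of
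\[
\mathcal E_\lambda(\beta)=\tfrac1{2n}\norm{y-X\beta}^2+\tfrac\lambda2\norm\beta^2 .
\]
Both CG and gradient flow (GF) for this criterion lead from $0$ to $\rr\lambda$. We compare their paths in the regularised prediction loss and risk
\[
\loss(\hat\beta)=\tfrac1n\norm{X(\hat\beta-\gamma)}^2+\lambda\norm{\hat\beta-\gamma}^2,\qquad
\risk(\hat\beta)=\E[\loss(\hat\beta)\,|\,X],
\]
where the target $\gamma\in\R^p$ does not depend on $\varepsilon$.

Ali, Kolter and Tibshirani \cite{AKT} showed that the risk of GF is at most $1.69$ times that of RR along the whole path. Under random effects and optimal tuning their factor is $1.22$. The corresponding result for CG is the main theorem of Hucker, Rei\ss{} and Stark \cite[Section~3.3]{HRS}, which builds on the error decomposition in \cite{HR}. For a data-dependent index $\tau_t$ on the linearly interpolated CG path, it states that
\begin{equation}\label{eq:HRS}
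\risk(\cg{\tau_t})\le\frac{4(1+C_{t,\lambda})}{(1-e^{-1/2})^2}\,\risk(\gf t).
\end{equation}
Here $t$ must not be too small, $\gamma$ must satisfy a geometric condition, and $C_{t,\lambda}$ depends on the eigenvalues of $X^\top X$; see Section~\ref{sec:main}. The factor always exceeds $25.8$.

Our starting point is that the CG recursion describes the generator of a birth-and-death chain $(K_t)$ on the iteration indices. Given the data, the mean of $\cg{K_t}$ is exactly $\gf t$ (Proposition~\ref{prop:mean}). On the set of CG iterates the loss agrees with an affine function, so its mean can be computed as well (Proposition~\ref{prop:exact}). Our main result, Theorem~\ref{thm:main}, thereby replaces \eqref{eq:HRS} by an equality, valid for all times and all targets. It identifies the best comparison factor $\kappa_{t,\lambda}$ for $\cg{K_{2t}}$. It also improves \eqref{eq:HRS} for the index $\tau_t$ itself, with the factor $9+14.3\,C_{t,\lambda}$. For eigenvalues $j^{-2}$ and large $t$, the factor in \eqref{eq:HRS} is about $45.2$, whereas we obtain $1+\sqrt2$ for $K_{2t}$ and about $5.3$ for $\tau_t$.

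The identity answers several questions raised in \cite{HRS}. The CG risk itself is monotone along $(K_t)$ for large penalties (Corollary~\ref{cor:mon}), and penalised CG can be compared with GF in the pure prediction loss (Proposition~\ref{prop:pure}). Under random effects no spectral condition is needed, and the worst-case ratio of the CG oracle risk to the GF or RR oracle risk is exactly $2$ (Theorem~\ref{thm:two}). Finally, Proposition~\ref{prop:out} treats the out-of-sample risk for $\lambda=0$ in any dimension, where the transfer argument of \cite{HRS} needs a population covariance of rank $\mathcal O(n)$.

Some ingredients are classical. The correspondence between three-term recurrences and birth-and-death processes is due to Karlin and McGregor \cite{KM}, and Proposition~\ref{prop:mean} is an analogue for CG of Carne's formula for Chebyshev polynomials \cite{Car}. That the iterates lie on an ellipsoid is part of the known geometry of partial least squares \cite{PJ}. That RR is GF averaged over an exponential time is also known \cite{Tib,Jol}. Random truncation of CG was used in \cite{Pot}, with reweighting, to estimate the terminal solution without bias. We are not aware of earlier work that combines these facts into a risk formula. Other recent work on partial least squares gives upper bounds \cite{CGM} or changes the criterion minimised over the Krylov space \cite{LGH}, while the out-of-sample comparisons in \cite{Wu,Kim} concern linear methods.

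Section~\ref{sec:prelim} introduces the estimators and the chain, and Section~\ref{sec:error} contains the results and proofs. Two explicit examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Gradient flow, conjugate gradients and a random index}\label{sec:prelim}

For a positive semi-definite matrix $M$ we write $\norm v_M^2=\ip v{Mv}$. Inverses of singular matrices are Moore--Penrose inverses, and $0/0=0$. Let $\Sh=\frac1nX^\top X$ have eigenvalues $s_1\ge\dots\ge s_p\ge0$ and orthonormal eigenvectors $v_j$. We fix $\lambda\ge0$ and put
\[
H=\Sh+\lambda I_p,\qquad h_j=s_j+\lambda,\qquad \pi_j=s_j/h_j .
\]
For $\lambda'>0$ let $\beta_{\lambda'}=(\Sh+\lambda'I_p)^{-1}\Sh\beta_0$. For $\lambda'=0$ this symbol denotes the true parameter. Set
\[
Y=\tfrac1nH^{-1/2}X^\top y=g+\xi,\qquad g=H^{1/2}\beta_\lambda,\qquad \xi=\tfrac1nH^{-1/2}X^\top\varepsilon,\qquad \chi=H^{1/2}(\gamma-\beta_\lambda).
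\]
The coordinates of these vectors in the basis $(v_j)$ are denoted by $Y_j,g_j,\xi_j,\chi_j$. Then $\E[\xi_j^2\,|\,X]=\pi_j\sigma^2/n$ and $\loss(\beta)=\norm{\beta-\gamma}_H^2$. Up to an additive constant, $\mathcal E_\lambda(\beta)=\frac12\norm{H^{1/2}\beta-Y}^2$.

A residual filter $R:[0,\infty)\to\R$ defines the estimator $\hat\beta^R=H^{-1/2}(I_p-R(H))Y$. Gradient flow solves
\begin{equation}\label{eq:ode}
\tfrac d{dt}\gf t=q_0-H\gf t,\qquad \gf0=0,\qquad q_0=\tfrac1nX^\top y=H^{1/2}Y,
\end{equation}
and has the filter $e^{-tx}$. For $\lambda'>\lambda$, the estimator $\rr{\lambda'}$ has the filter $(\lambda'-\lambda)/(\lambda'-\lambda+x)$.

The CG algorithm starts from $\cg0=0$ and $d_0=q_0$. As long as $q_{k-1}\ne0$, it computes
\begin{equation}\label{eq:cg}
\begin{aligned}
a_k&=\norm{q_{k-1}}^2/\norm{d_{k-1}}_H^2,&\quad \cg k&=\cg{k-1}+a_kd_{k-1},&\quad q_k&=q_0-H\cg k,\\
b_k&=\norm{q_k}^2/\norm{q_{k-1}}^2,& d_k&=q_k+b_kd_{k-1}.
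\end{aligned}
\end{equation}
We use the following standard facts \cite{HS}. The measure $\varpi=\sum_jY_j^2\delta_{h_j}$ lives on $(0,\infty)$. If it has $m$ support points, the algorithm ends at $\cg m=\rr\lambda$ with $q_m=0$. The iterate $\cg k$ minimises $\mathcal E_\lambda$ over $\mathcal K_k=\spn(q_0,\dots,H^{k-1}q_0)$, so that
\begin{equation}\label{eq:galerkin}
\cg k\in\mathcal K_k,\qquad q_k\perp\mathcal K_k .
\end{equation}
Its filter $R_k$ minimises $\int P^2\,d\varpi$ among the polynomials $P$ of degree at most $k$ with $P(0)=1$.

As in \cite{HR,HRS}, we define $\cg\nu$ and $R_\nu$ for real $\nu\in[0,m]$ by linear interpolation. By \cite[Lemma~4.5]{HR}, applied to the eigenspaces charged by $\varpi$, the polynomial $R_\nu$ has degree $\lceil\nu\rceil$ and only real, positive zeros, and the zeros of $R_m$ are the support points of $\varpi$. The sum of the reciprocal zeros, $\rho_\nu=-R_\nu'(0)$, is continuous in $\nu$ with $\rho_0=0$. The index in \eqref{eq:HRS} is
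\[
\tau_t=\inf\{\nu\in[0,m]:\rho_\nu\ge2t\}\wedge m .
\]
We add a second way of moving along the CG path.

\begin{definition}
Given the data, $(K_t)_{t\ge0}$ is the continuous-time Markov chain on $\{0,\dots,m\}$ with $K_0=0$ and jumps
\[
k\to k+1\ \text{ at rate }\ \frac1{a_{k+1}}\quad(0\le k<m),\qquad
k\to k-1\ \text{ at rate }\ \frac{b_k}{a_k}\quad(1\le k<m).
\]
The state $m$ is absorbing. We write $\Ec$ for the expectation over the auxiliary randomness alone. Risks of randomised estimators include this expectation.
\end{definition}

The estimator $\cg{K_t}$ is an ordinary CG iterate, without interpolation. Sampling its index needs only the scalars already computed in \eqref{eq:cg}.

\section{Error analysis}\label{sec:error}

\subsection{Gradient flow and ridge regression as averages}

For a deterministic filter $R$ we have $H^{1/2}(\hat\beta^R-\gamma)=(I_p-R(H))\xi-R(H)g-\chi$, and hence
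\begin{equation}\label{eq:linear}
\risk(\hat\beta^R)=\sum_j\big(R(h_j)g_j+\chi_j\big)^2+\frac{\sigma^2}n\sum_j\pi_j\big(1-R(h_j)\big)^2 .
\end{equation}
The natural targets are $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$. They satisfy
\begin{equation}\label{eq:sign}
g_j\chi_j=s_j\ip{\beta_0}{v_j}^2\Big(\frac{s_j}{s_j+\lambda'}-\frac{s_j}{s_j+\lambda}\Big)\ge0,\qquad j=1,\dots,p.
\end{equation}
The next result shows that GF and RR estimators are convex combinations of CG iterates.

\begin{proposition}\label{prop:mean}
For all data and all $t\ge0$ we have $\Ec[\cg{K_t}]=\gf t$. More generally, let $T\ge0$ be a random time, independent of the data and the chain, and let $R(x)=\E[e^{-Tx}]$. Then $\Ec[\cg{K_T}]=\hat\beta^R$. If $T$ is exponential with rate $\lambda'-\lambda>0$, this mean is $\rr{\lambda'}$.
\end{proposition}

\begin{proof}
Apply the generator of the chain to the function $k\mapsto\cg k$. For $1\le k<m$, \eqref{eq:cg} gives
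\[
\frac1{a_{k+1}}\big(\cg{k+1}-\cg k\big)+\frac{b_k}{a_k}\big(\cg{k-1}-\cg k\big)=d_k-b_kd_{k-1}=q_k=q_0-H\cg k .
\]
The result is also $q_k$ for $k=0$, since $d_0=q_0$, and for $k=m$, since $q_m=0$. By Kolmogorov's forward equation, $t\mapsto\Ec[\cg{K_t}]$ solves \eqref{eq:ode}. The other claims follow by integrating over the law of $T$.
\end{proof}

\subsection{Error of conjugate gradients}

For a filter $R$ define
\[
V(R)=\sum_jR(h_j)\big(1-R(h_j)\big)Y_j^2,
\]
and write $V_t$ for its value at the GF filter $e^{-tx}$.

\begin{proposition}[Exact error decomposition]\label{prop:exact}
Let $T$ and $R$ be as in Proposition~\ref{prop:mean}. For all data and all $\gamma\in\R^p$,
\begin{equation}\label{eq:var}
\Ec\norm{\cg{K_T}-\hat\beta^R}_H^2=V(R),\qquad \Ec[\loss(\cg{K_T})]=\loss(\hat\beta^R)+V(R).
\end{equation}
For $\gamma=\beta_\lambda$ this becomes
\begin{equation}\label{eq:pathwise}
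\Ec[\ell_{\lambda,\beta_\lambda}(\cg{K_T})]=\norm{R(H)^{1/2}g}^2+\norm{(I_p-R(H))^{1/2}\xi}^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:galerkin} we have $\ip{q_k}{\cg k}=0$, that is,
\begin{equation}\label{eq:sphere}
\norm{\cg k}_H^2=\ip{q_0}{\cg k},\qquad k=0,\dots,m.
\end{equation}
Proposition~\ref{prop:mean} therefore yields $\Ec\norm{\cg{K_T}}_H^2=\ip{q_0}{\hat\beta^R}=\sum_j(1-R(h_j))Y_j^2$. Subtracting the squared norm of the mean, $\sum_j(1-R(h_j))^2Y_j^2$, gives the first identity in \eqref{eq:var}. The second is the bias-variance decomposition under $\Ec$. For \eqref{eq:pathwise}, use in each coordinate, with $r=R(h_j)$,
\[
\big(rg_j-(1-r)\xi_j\big)^2+r(1-r)(g_j+\xi_j)^2=rg_j^2+(1-r)\xi_j^2 .\qedhere
\]
\end{proof}

Square roots of filters as in \eqref{eq:pathwise} first appeared in the upper bounds of \cite[Section~5]{HR}, where a cross term costs a factor $2$. Here the cross term cancels for every realisation of the noise. In particular, \eqref{eq:pathwise} also covers correlated and heteroscedastic errors.

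The randomisation can be removed at a small cost. Let $k_t$ be the smallest minimiser of $\norm{\cg k-\gf{2t}}_H$ over $k\in\{0,\dots,m\}$. A minimum is at most a mean, so \eqref{eq:var} gives
\begin{equation}\label{eq:nearest}
\norm{\cg{k_t}-\gf{2t}}_H^2\le V_{2t}.
\end{equation}
The index $\tau_t$ is almost as good. To show this we use Nemirovskii's test polynomial \cite{Nem}, in the interpolated form of \cite{HR}, but we apply it to the distance between the two paths.

\begin{proposition}\label{prop:tau}
For all data and all $t>0$, the difference $\Delta=\cg{\tau_t}-\gf{2t}$ satisfies
\[
\norm\Delta_H^2\le\tfrac65V_{2t},\qquad \norm\Delta^2\le5tV_{2t}.
\]
\end{proposition}

\begin{proof}
Write $R=R_{\tau_t}$ and $u=u(x)=2tx$. Then
\[
\norm\Delta_H^2=\int(R-e^{-u})^2\,d\varpi,\qquad
\norm\Delta^2=2t\int\frac{(R-e^{-u})^2}u\,d\varpi,\qquad
V_{2t}=\int(e^u-1)e^{-2u}\,d\varpi .
\]
If $\rho_{\tau_t}\ne2t$, then $\tau_t=m$ and $\rho_m<2t$. On the support of $\varpi$ we then have $R=0$ and $u\ge\rho_mx\ge1$, and both claims follow.

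Now let $\rho_{\tau_t}=2t$ and $\tau_t=k+\alpha$ with an integer $k$ and $\alpha\in(0,1]$. Let $x_*$ be the smallest zero of $R$. Put $v=x/x_*\le u$ and factorise $R=(1-v)w$. Both $w$ and $R_k$ have degree $k$, only positive zeros and the value one at zero. Hence $w-cR_k$ has degree less than $k$ for some $c>0$. By \eqref{eq:galerkin}, $\int xR_jP\,d\varpi=0$ whenever $\deg P<j$. Since $R=(1-\alpha)R_k+\alpha R_{k+1}$, we obtain
\begin{equation}\label{eq:nem}
\int v(1-v)w^2\,d\varpi=\frac1{x_*}\int xRw\,d\varpi=\frac{(1-\alpha)c}{x_*}\int xR_k^2\,d\varpi\ge0 .
\end{equation}
We claim that for all $x\ge0$
\begin{equation}\label{eq:scalar}
(R-e^{-u})^2+v(1-v)w^2=e^{-2u}\big(v+(1-v)(we^u-1)^2\big)\le(u+u^2)e^{-2u}.
\end{equation}
The equality follows by expanding the squares. The inequality is clear for $v\ge1$. For $v<1$ all linear factors of $w$ lie in $(0,1]$, so $(1-u)_+\le w\le e^{v-u}$ and therefore $-u\le we^u-1\le e^v-1$. Comparing power series gives $e^v-1\le v/(1-v/2)$, and thus $(1-v)(e^v-1)^2\le v^2\le u^2$. This proves \eqref{eq:scalar}. Moreover,
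\[
\tfrac65(e^u-1)-u-u^2\ge\tfrac65\big(u+\tfrac{u^2}2+\tfrac{u^3}6\big)-u-u^2=\tfrac u5(1-u)^2\ge0 .
\]
Integrating \eqref{eq:scalar} and using \eqref{eq:nem} gives the first claim.

For $u<1$ we have $(1-u)e^{-u}\le1-u\le R\le e^{-u}$. Hence $(R-e^{-u})^2/u\le ue^{-2u}\le(e^u-1)e^{-2u}$. Splitting the integral at $u=1$ yields $\norm\Delta^2\le2t(V_{2t}+\norm\Delta_H^2)\le5tV_{2t}$.
\end{proof}

The random index retains the speed of CG. Let $K^{(k)}$ be the chain absorbed at $k$, which needs at most $k$ CG steps. The next result shows that $k$ of order $1+\sqrt{t\norm H}$ suffices, up to a logarithmic factor. The proof is the usual argument for Lanczos approximations of the matrix exponential, compare \cite{HL}.

\begin{proposition}\label{prop:speed}
For $1\le k\le m$, $t>0$ and $\gamma\in\R^p$,
\[
\abs[\big]{\Ec[\loss(\cg{K^{(k)}_t})]-\Ec[\loss(\cg{K_t})]}\le8\exp\Big(-\frac{k^2}{t\norm H+k}\Big)\norm Y\,\norm{Y-2H^{1/2}\gamma}.
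\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal K_k$, and let $H_k=\Pi H|_{\mathcal K_k}$. We have $\Pi q_j=q_j$ for $j<k$ and $\Pi q_k=0$. The proof of Proposition~\ref{prop:mean} thus shows that $\Ec[\cg{K^{(k)}_t}]=\phi(H_k)q_0$, where $\phi(x)=(1-e^{-tx})/x$. Similarly, $\Ec[\cg{K_t}]=\phi(H)q_0$.

Let $S$ be the difference of two independent Poisson variables with mean $t\norm H/4$, and let $\mathsf T_j$ be the Chebyshev polynomials. The characteristic function of $S$ gives $e^{-tx}=\E[\mathsf T_{\abs S}(1-2x/\norm H)]$ on $[0,\norm H]$. The polynomial $P(x)=\E[\mathsf T_{\abs S\wedge k}(1-2x/\norm H)]$ satisfies $P(0)=1$. By Bernstein's inequality,
\[
\eta:=\sup_{0\le x\le\norm H}\abs{P(x)-e^{-tx}}\le2\,\mathbb P(\abs S>k)\le4\exp\big(-k^2/(t\norm H+k)\big).
\]
The polynomial $\psi(x)=(1-P(x))/x$ has degree less than $k$, so $\psi(H)q_0=\psi(H_k)q_0$. Since $H_k^{-1}q_0=\cg k$ and $\norm{\cg k}_H\le\norm Y$ by \eqref{eq:sphere},
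\[
\norm{\phi(H)q_0-\phi(H_k)q_0}_H\le\eta\big(\norm{H^{-1}q_0}_H+\norm{H_k^{-1}q_0}_H\big)\le2\eta\norm Y .
\]
Finally, \eqref{eq:sphere} gives $\loss(\cg j)=\ip{Y-2H^{1/2}\gamma}{H^{1/2}\cg j}+\norm\gamma_H^2$ for every integer $j$. Take means and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Main results}\label{sec:main}

We first recall the hypotheses of \eqref{eq:HRS}. They are $t\ge(2h_1)^{-1}$ and the geometric condition which, written in terms of the GF time $t$, reads
\begin{equation}\label{eq:cond}
\ip{He^{-tH}\beta_\lambda}{\gamma-\beta_\lambda}\ge0 .
\end{equation}
The constant is $C_{t,\lambda}=0$ if $2th_p\ge1$. Otherwise, with $i=\min\{j:2th_j<1\}$,
\[
C_{t,\lambda}=\Big(\sum_{j\ge i}s_j\Big)\Big/\Big(\sum_{j<i}\frac{h_is_j}{h_j}+\sum_{j\ge i}\frac{h_js_j}{h_{i-1}}\Big).
\]

\begin{theorem}\label{thm:main}
Let $t>0$, $r_j=e^{-th_j}$ and
\[
\kappa_{t,\lambda}=\frac{\sum_j\pi_j(1-r_j^2)}{\sum_j\pi_j(1-r_j)^2}.
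\]
\begin{enumerate}
\item[(a)] For every target $\gamma$ we have $\risk(\cg{K_{2t}})\ge\risk(\gf{2t})$ and
\begin{equation}\label{eq:identity}
\risk(\cg{K_{2t}})=\risk(\gf t)+2\sum_jr_j(1-r_j)\Big(\frac{\sigma^2}n\pi_j-g_j\chi_j\Big).
\end{equation}
\item[(b)] For $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$,
\begin{equation}\label{eq:three}
\max\Big\{\risk(\cg{K_{2t}}),\ \tfrac12\risk(\cg{k_t}),\ \tfrac5{11}\risk(\cg{\tau_t})\Big\}\le\kappa_{t,\lambda}\,\risk(\gf t).
\end{equation}
For every $X$, $\lambda$ and $t$, the bound for $K_{2t}$ is an equality at $\beta_0=0$.
\item[(c)] For any $\gamma$ satisfying \eqref{eq:cond}, the bound \eqref{eq:three} holds with $\kappa_{t,\lambda}\vee2$ in place of $\kappa_{t,\lambda}$. If $t\ge(2h_1)^{-1}$, then $\kappa_{t,\lambda}\le4.09+6.46\,C_{t,\lambda}$. Under the hypotheses of \eqref{eq:HRS} we therefore have
\[
\risk(\cg{\tau_t})\le(9+14.3\,C_{t,\lambda})\,\risk(\gf t).
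\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\gamma=\beta_\lambda$ we have $\chi=0$, and the difference of the two risks in \eqref{eq:identity} does not depend on the signal. For $\lambda=0$, that is, for partial least squares, the identity reads
\[
\tfrac1n\E\big[\norm{X(\cg{K_{2t}}-\beta_0)}^2\,\big|\,X\big]=\norm{\Sh^{1/2}e^{-t\Sh}\beta_0}^2+\tfrac{\sigma^2}n\trace\big(I_p-e^{-2t\Sh}\big).
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The lower bound follows from \eqref{eq:var} and $V_{2t}\ge0$. Next, combine \eqref{eq:linear}, \eqref{eq:var} and $\E[Y_j^2\,|\,X]=g_j^2+\pi_j\sigma^2/n$ to get
\begin{equation}\label{eq:riskK}
\risk(\cg{K_{2t}})=\sum_j\big(r_j^2g_j^2+2r_j^2g_j\chi_j+\chi_j^2\big)+\frac{\sigma^2}n\sum_j\pi_j(1-r_j^2).
\end{equation}
Subtracting \eqref{eq:linear} with $R(h_j)=r_j$ gives \eqref{eq:identity}.

(b) By \eqref{eq:sign}, the first sum in \eqref{eq:riskK} is at most the GF approximation error $\sum_j(r_jg_j+\chi_j)^2$. Both vanish for $\beta_0=0$. The second term is $\kappa_{t,\lambda}\ge1$ times the GF variance. This proves the claims for $K_{2t}$.

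If $\norm{\tilde\beta-\gf{2t}}_H^2\le cV_{2t}$, then the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:derand}
\loss(\tilde\beta)\le\Big(\loss(\gf{2t})^{1/2}+(cV_{2t})^{1/2}\Big)^2\le(1+c)\big(\loss(\gf{2t})+V_{2t}\big).
\end{equation}
By \eqref{eq:var}, the right-hand side is $(1+c)\Ec[\loss(\cg{K_{2t}})]$. We may take $c=1$ for $k_t$ by \eqref{eq:nearest}, and $c=6/5$ for $\tau_t$ by Proposition~\ref{prop:tau}.

(c) Condition \eqref{eq:cond} says that $\sum_jr_jg_j\chi_j\ge0$. The first sum in \eqref{eq:riskK} is then at most
\[
2\sum_j(r_j^2g_j^2+\chi_j^2)\le2\sum_j(r_jg_j+\chi_j)^2,
\]
and we conclude as in (b).

It remains to bound $\kappa_{t,\lambda}$. If $2th_j\ge1$, then $1-r_j^2\le\coth(1/4)(1-r_j)^2$, where $\coth(1/4)<4.09$. The remaining indices $j\ge i$, if there are any, contribute at most $2t\sum_{j\ge i}s_j$ to the numerator. By concavity, $1-r_j\ge(1-e^{-1/2})(2th_j\wedge1)$. As in \cite{HRS}, the inequalities $2th_i<1\le2th_{i-1}$ then give
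\[
\frac{\sum_j\pi_j(1-r_j)^2}{(1-e^{-1/2})^2}\ge\sum_{j<i}\frac{s_j}{h_j}+4t^2\sum_{j\ge i}h_js_j\ge2t\Big(\sum_{j<i}\frac{h_is_j}{h_j}+\sum_{j\ge i}\frac{h_js_j}{h_{i-1}}\Big).
\]
Since $(1-e^{-1/2})^{-2}<6.46$, the bound on $\kappa_{t,\lambda}$ follows. Multiplying by $11/5$ gives the last claim.
\end{proof}

The factor $\kappa_{t,\lambda}$ is easy to evaluate.

\begin{example}\
\begin{enumerate}
\item[(i)] The factor is a weighted mean of the numbers $\coth(th_j/2)$. For $\lambda>0$ and any design we thus have $\kappa_{t,\lambda}\le\coth(t\lambda/2)$, which tends to one as $t\to\infty$.
\item[(ii)] Let $\lambda=0$ and $s_j=j^{-\alpha}$ with $\alpha>1$. Let first $p\to\infty$ and then $t\to\infty$. Comparison with an integral gives $\sum_j(1-e^{-ts_j})=\Gamma(1-1/\alpha)t^{1/\alpha}+\mathcal O(1)$. Since $(1-r)^2=2(1-r)-(1-r^2)$,
\[
\kappa_{t,0}\to\frac{2^{1/\alpha}}{2-2^{1/\alpha}},\qquad\text{while}\qquad C_{t,0}\to\frac{2\alpha-1}{2\alpha(\alpha-1)} .
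\]
The case $\alpha=2$ gives the numbers quoted in the introduction.
\item[(iii)] Let $\lambda=0$ and $s_j=q^j$ with $q\in(0,1)$, and take the same limits. Then $\sum_jr_j(1-r_j)$ stays bounded, and $\sum_j(1-r_j)^2$ grows like $\log t$. Hence $\kappa_{t,0}=1+\mathcal O(1/\log t)$.
\end{enumerate}
\end{example}

The oracle inequalities in \cite{HRS} have the factors $25.9(1+\sup_tC_{t,\lambda})$ for GF and $43.7(1+\sup_tC_{t,\lambda})$ for RR. Theorem~\ref{thm:main} improves both, using integer iterates only. The best index is allowed to depend on the data.

\begin{corollary}\label{cor:oracle}
For $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$,
\[
\E\Big[\min_{k=0,\dots,m}\loss(\cg k)\,\Big|\,X\Big]\le\inf_{t>0}\kappa_{t,\lambda}\risk(\gf t)\le1.69\inf_{t>0}\kappa_{t,\lambda}\risk(\rr{\lambda+1/t}).
\]
\end{corollary}

\begin{proof}
Bound the minimum by the loss at $K_{2t}$ and apply \eqref{eq:three}. For the second step use \eqref{eq:linear}, \eqref{eq:sign} and the inequalities $x/(1+x)\le1-e^{-x}\le1.2985\,x/(1+x)$, $x\ge0$, from \cite[Lemma~7]{AKT}.
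\end{proof}

In \cite{HRS}, the GF risk for $\gamma=\beta_0$ is shown to decrease in $t$ if $\sum_{j\ge i}s_j(\lambda\ip{\beta_0}{v_j}^2-\sigma^2/n)\ge0$ for all $i$. Monotonicity of the CG risk is left open there. Along $(K_t)$ it holds under a weaker condition.

\begin{corollary}\label{cor:mon}
Let $c_j=s_j\big((2\lambda+s_j)\ip{\beta_0}{v_j}^2-\sigma^2/n\big)$. If $\sum_{j\ge i}c_j\ge0$ for all $i$, then $t\mapsto\mathcal R_{\lambda,\beta_0}(\cg{K_t})$ is non-increasing.
\end{corollary}

\begin{proof}
For $\gamma=\beta_0$ we have $h_j(g_j^2+2g_j\chi_j)=s_j(s_j+2\lambda)\ip{\beta_0}{v_j}^2$. By \eqref{eq:riskK}, the derivative of the risk is $-\sum_je^{-th_j}c_j$. The weights $e^{-th_j}$ are positive and non-decreasing in $j$, so summation by parts shows that the derivative is non-positive.
\end{proof}

\subsection{Pure and out-of-sample prediction risk}

We turn to the pure prediction risk $\pure(\hat\beta)=\E[\norm{\hat\beta-\beta_0}_{\Sh}^2\,|\,X]$, while both algorithms are still run with the penalty $\lambda$. The conclusion of \cite{HRS} names this loss as a case that the geometry of penalised CG does not seem to cover. Proposition~\ref{prop:mean} does not refer to any norm, and this removes the obstacle.

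\begin{proposition}\label{prop:pure}
Let $t>0$, and let $f_j=\pi_j(1-e^{-th_j})$ be the shrinkage factors of $\gf t$. Then
\[
\max\Big\{\pure(\cg{K_{2t}}),\ \tfrac12\pure(\cg{k_t}),\ \tfrac5{11}\pure(\cg{\tau_t})\Big\}
\le\pure(\gf t)+\frac{2\sigma^2}n\sum_jf_j(1-f_j).
\]
The right-hand side is at most $\pure(\gf t)\sum_jf_j(2-f_j)\big/\sum_jf_j^2$.
\end{proposition}

\begin{proof}
Since $\norm\cdot_{\Sh}\le\norm\cdot_H$, Propositions~\ref{prop:mean} and~\ref{prop:exact} give, for $T$ and $R$ as there,
\begin{equation}\label{eq:purevar}
\Ec\norm{\cg{K_T}-\beta_0}_{\Sh}^2\le\norm{\hat\beta^R-\beta_0}_{\Sh}^2+V(R),
\end{equation}
with equality for $\lambda=0$. For the same reason, \eqref{eq:derand} holds for the pure loss. It therefore suffices to bound $U=\pure(\gf{2t})+\E[V_{2t}\,|\,X]$.

Put $B_j=s_j\ip{\beta_0}{v_j}^2$. Then $\E[Y_j^2\,|\,X]=\pi_j(B_j+\sigma^2/n)$ and
\begin{equation}\label{eq:purelin}
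\pure(\gf t)=\sum_j\Big((1-f_j)^2B_j+\frac{\sigma^2}nf_j^2\Big).
\end{equation}
Drop the index $j$ and write $r=e^{-th}$. The coefficient of $B$ in $U$ is
\[
\big(1-\pi(1-r^2)\big)^2+\pi r^2(1-r^2)=(1-f)^2-\pi(1-\pi)r(r+2)(1-r)^2\le(1-f)^2 .
\]
Since $f\le1-r$, the coefficient of $\sigma^2/n$ is
\[
\pi^2(1-r^2)^2+\pi r^2(1-r^2)\le\pi(1-r^2)=f(1+r)\le f(2-f).
\]
Comparison with \eqref{eq:purelin} proves both claims.
\end{proof}

Next consider the random effects model used in \cite{FF,AKT}. The design is fixed, and $\beta_0$ is independent of $\varepsilon$ with $\E[\beta_0\beta_0^\top]=\omega^2I_p$, $\omega>0$. Let $\avg$ denote the pure prediction risk averaged over $\beta_0$, and put $\lambda_*=\sigma^2/(n\omega^2)$. Formula \eqref{eq:purelin} holds for any deterministic shrinkage factors, and its average is minimised by $f_j=s_j/(s_j+\lambda_*)$. Hence
\begin{equation}\label{eq:bayes}
\avg_*:=\avg(\rr{\lambda_*})=\frac{\sigma^2}n\sum_j\frac{s_j}{s_j+\lambda_*}=\inf_{\lambda'\ge0}\avg(\rr{\lambda'})\le\inf_{t\ge0}\avg(\gf t).
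\end{equation}
For centred Gaussian $\beta_0$ and $\varepsilon$, this is the Bayes risk. In this model the spectral factor can be removed altogether.

\begin{theorem}\label{thm:two}
Consider the random effects model.
\begin{enumerate}
\item[(a)] Let $0\le\lambda<\lambda_*$, and let $T$ be an independent exponential time with rate $\lambda_*-\lambda$. For every design,
\[
\avg(\cg{K_T})\le(2-\lambda/\lambda_*)\,\avg_*,
\]
with equality for $\lambda=0$.
\item[(b)] Let $\lambda=0$, and let $\beta_0$ and $\varepsilon$ be centred Gaussian. With suprema over all $n,p,X,\sigma,\omega$,
\[
\sup\frac{\E\big[\min_{\nu\in[0,m]}\norm{\cg\nu-\beta_0}_{\Sh}^2\big]}{\inf_{t\ge0}\avg(\gf t)}
=\sup\frac{\E\big[\min_{\nu\in[0,m]}\norm{\cg\nu-\beta_0}_{\Sh}^2\big]}{\inf_{\lambda'\ge0}\avg(\rr{\lambda'})}=2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (b), no stopping rule improves the constant $2$, even if it knows $\beta_0$ and may interpolate between iterates.
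\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Here $R(h_j)=(\lambda_*-\lambda)/(s_j+\lambda_*)$ and $\E[Y_j^2]=\pi_j\omega^2(s_j+\lambda_*)$. Thus
\[
\E[V(R)]=\omega^2(\lambda_*-\lambda)\sum_j\frac{s_j}{s_j+\lambda_*}=(1-\lambda/\lambda_*)\avg_*,
\]
and the claim follows from \eqref{eq:purevar}.

(b) By (a) and \eqref{eq:bayes}, it suffices to show that the first supremum is at least $2$. We first construct a quadratic problem whose CG path stays far from the ridge solution. Then we realise it in the random effects model.

\emph{Step 1.} Fix an integer $M\ge2$ and $\epsilon>0$. For $\beta\in\R^M$ introduce coordinates
\[
\theta_1=\beta^{(1)},\quad\theta_i=\epsilon^{-1/2}\beta^{(i)}\ \ (2\le i\le M),\quad\theta_{M+1}=0,\qquad\zeta_i=M(\theta_i-\theta_{i+1})\ \ (1\le i\le M),
\]
where $\beta^{(i)}$ are the entries of $\beta$. Define $J$ by $\norm\beta_J^2=\frac1M\sum_i\zeta_i^2$. This matrix is positive definite and tridiagonal with non-zero off-diagonal entries. Run CG with $H=J$ and $q_0=e_1$, the first unit vector. The objective is
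\[
\tfrac12\norm\beta_J^2-\beta^{(1)}=\frac1M\sum_i\big(\tfrac12\zeta_i^2-\zeta_i\big),
\]
and $\mathcal K_k=\spn(e_1,\dots,e_k)=\{\zeta_i=0\text{ for }i>k\}$. So the $k$-th iterate has $\zeta_i=\mathbf 1(i\le k)$. At any point of the interpolated path, at least $M-1$ of the $\zeta_i$ lie in $\{0,1\}$.

The ridge solution $\beta^\epsilon=(J+I_M)^{-1}e_1$ minimises the same objective plus $\frac12(\theta_1^2+\epsilon\sum_{i\ge2}\theta_i^2)$. As a function of $\zeta$, this quadratic depends continuously on $\epsilon$. At $\epsilon=0$ it is strictly convex with minimiser $\zeta=(\frac12,\dots,\frac12)$, because $\theta_1=\frac1M\sum_i\zeta_i$. The squared $J$-distance $D_\epsilon$ from $\beta^\epsilon$ to the interpolated CG path therefore satisfies
\[
\liminf_{\epsilon\to0}D_\epsilon\ge\frac{M-1}{4M}.
\]
The eigenvalues $\mu_1,\dots,\mu_M$ of $J$ are simple, and the squared coordinates $w_i$ of $J^{-1/2}e_1$ in its eigenbasis are positive. Since $J^{-1}e_1$ has $\zeta=(1,\dots,1)$, we have $\sum_iw_i=1$ and
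\[
\sum_iw_i\Big(\frac{\mu_i}{1+\mu_i}-\frac12\Big)^2=\norm{\beta^\epsilon-\tfrac12J^{-1}e_1}_J^2\to0\qquad(\epsilon\to0).
\]
Hence $\sum_iw_i\delta_{\mu_i}$ converges weakly to $\delta_1$.

\emph{Step 2.} Keep $M$ and $\epsilon$ fixed, and let $N\to\infty$. Choose $\Sh$ with eigenvalues $\mu_i$ of multiplicities $\lceil Nw_i/(1+\mu_i)\rceil$. Take $n=p$, $X=\sqrt n\,\Sh^{1/2}$, $\omega=1$ and $\sigma^2=n$, so that $\lambda_*=1$. Let $Y^{(i)}$ be the projection of $Y$ onto the $i$-th eigenspace, and let $Z=\Sh^{1/2}(\rr1-\beta_0)$. The Gaussian vectors $Y$ and $Z$ are uncorrelated and hence independent. In the $i$-th eigenspace their coordinates are i.i.d.\ with variances $1+\mu_i$ and $\mu_i/(1+\mu_i)$, respectively. By the law of large numbers, in probability,
\[
\frac{\norm{Y^{(i)}}^2}N\to w_i,\qquad\frac{\ip Z{Y^{(i)}}}N\to0,\qquad\frac{\norm Z^2}N\to A_\epsilon:=\sum_i\frac{w_i\mu_i}{(1+\mu_i)^2}.
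\]
The polynomials $R_k$, $k\le M$, solve non-singular least squares problems with weights $\norm{Y^{(i)}}^2/N$. They therefore converge to the residual polynomials of Step~1. Since
\[
\norm{\cg\nu-\beta_0}_{\Sh}^2=\norm[\Big]{Z+\sum_i\Big(\frac1{1+\mu_i}-R_\nu(\mu_i)\Big)Y^{(i)}}^2,
\]
we obtain $N^{-1}\min_\nu\norm{\cg\nu-\beta_0}_{\Sh}^2\to A_\epsilon+D_\epsilon$ in probability. By Fatou's lemma, the lower limit of the expectations is at least $A_\epsilon+D_\epsilon$. On the other hand, \eqref{eq:purelin} gives
\[
N^{-1}\avg(\gf{\log2})\to G_\epsilon:=\sum_iw_i\frac{\mu_i4^{-\mu_i}+(1-2^{-\mu_i})^2}{1+\mu_i}.
\]
Both $A_\epsilon$ and $G_\epsilon$ are integrals of bounded continuous functions against $\sum_iw_i\delta_{\mu_i}$, so both tend to $1/4$ as $\epsilon\to0$. The first supremum is thus at least $2-1/M$, and $M$ was arbitrary.
\end{proof}

Finally, let $\beta_0$ be deterministic again and let $\lambda=0$. Suppose that the rows $x_i$ of $X$ are i.i.d.\ and centred with covariance $\Sigma$, and that $\norm{\ip{x_1}v}_{\psi_2}\le L\norm v_\Sigma$ for all $v\in\R^p$. Define
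\[
\out(\hat\beta)=\E[\norm{\hat\beta-\beta_0}_\Sigma^2\,|\,X],\qquad\Sigma_\mu=\Sigma+\mu I_p,\qquad\mathcal N(\mu)=\trace(\Sigma\Sigma_\mu^{-1}).
\]
The transfer to the out-of-sample risk in \cite{HRS} requires $\mathcal N(\lambda)\lesssim n$, which for $\lambda=0$ restricts the rank of $\Sigma$. Proposition~\ref{prop:tau} lets us use the implicit penalty $1/t$ instead.

\begin{proposition}\label{prop:out}
Let $p_t$ be the number of eigenvalues of $\Sigma$ that are at least $1/t$. There are $c,C>0$, depending only on $L$, with the following property. If $t>0$, $z\ge1$ and $\mathcal N(1/t)+z\le cn$, then with probability at least $1-2e^{-z}$
\[
\out(\cg{\tau_t})\le C\,\out(\gf t)+C\big(\sigma^2+\norm{\beta_0}_\Sigma^2\big)\frac{\mathcal N(1/t)+z}n
\qquad\text{and}\qquad\out(\gf t)\ge\frac{\sigma^2p_t}{14n}.
\]
\end{proposition}

\begin{proof}
Put $\mu=1/t$ and $\Sh_\mu=\Sh+\mu I_p$. By \cite[Theorem~9]{KL}, the sample covariance of $n$ i.i.d.\ centred $L$-sub-Gaussian vectors with covariance $\Gamma$ satisfies, with probability at least $1-e^{-z}$,
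\[
\norm{\widehat\Gamma-\Gamma}\le C_L\norm\Gamma\,(\sqrt a\vee a),\qquad a=\big(\trace(\Gamma)/\norm\Gamma+z\big)/n .
\]
Apply this to the vectors $(\Sigma_\mu^{-1/2}x_i,\ip{x_i}{\beta_0}/\norm{\beta_0}_\Sigma)\in\R^{p+1}$, for which $\norm\Gamma\le2$ and $\trace(\Gamma)\le\mathcal N(\mu)+1$. Put $\delta=C_L'\sqrt{(\mathcal N(\mu)+z)/n}$ with a suitable $C_L'$, and choose $c$ so small that $\delta\le1/4$. The three blocks of $\widehat\Gamma-\Gamma$ give
\[
\norm{\Sigma_\mu^{-1/2}(\Sh-\Sigma)\Sigma_\mu^{-1/2}}\le\delta,\qquad
\norm{\Sigma_\mu^{-1/2}(\Sh-\Sigma)\beta_0}\le\delta\norm{\beta_0}_\Sigma,\qquad
\norm{\beta_0}_{\Sh}^2\le\tfrac54\norm{\beta_0}_\Sigma^2 .
\]
In particular, $\frac34\Sigma_\mu\le\Sh_\mu\le\frac54\Sigma_\mu$. The variables $\norm{\Sigma_\mu^{-1/2}x_i}^2$ have mean $\mathcal N(\mu)$ and $\psi_1$-norm at most $L^2\mathcal N(\mu)$. For small $c$, Bernstein's inequality thus gives $\trace(\Sh\Sigma_\mu^{-1})\le2\mathcal N(\mu)$ with probability at least $1-e^{-z}$. We work on the intersection of the two events.

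With $r=e^{-tx}$ we have $(1+\mu/x)r^2(1-r)^2\le2r^2(1-r^2)$. Hence $\norm{\gf{2t}-\gf t}_{\Sh_\mu}^2\le2V_{2t}$. Together with Proposition~\ref{prop:tau}, this yields
\[
\norm{\cg{\tau_t}-\gf t}_\Sigma^2\le\tfrac43\norm{\cg{\tau_t}-\gf t}_{\Sh_\mu}^2\le\tfrac83\big(\tfrac65+5+2\big)V_{2t}.
\]
Let $B=e^{-t\Sh}\beta_0$. This is the negative of the GF bias, so $\norm B_\Sigma^2\le\out(\gf t)$. From $1-e^{-2tx}\le2x/(x+\mu)$ we get
\[
\E[V_{2t}\,|\,X]\le2\norm{\Sh_\mu^{-1/2}\Sh B}^2+\frac{2\sigma^2}n\trace(\Sh\Sh_\mu^{-1})\le\frac83\norm{\Sigma_\mu^{-1/2}\Sh B}^2+\frac{16\sigma^2}{3n}\mathcal N(\mu).
\]
The inequality $(x+\mu)(1-e^{-tx})^2\le2x$ gives $\norm{\beta_0-B}_{\Sigma_\mu}^2\le\frac83\norm{\beta_0}_{\Sh}^2\le4\norm{\beta_0}_\Sigma^2$. Writing $\Sh B=\Sigma B+(\Sh-\Sigma)\beta_0-(\Sh-\Sigma)(\beta_0-B)$, we find
\[
\norm{\Sigma_\mu^{-1/2}\Sh B}\le\norm B_\Sigma+3\delta\norm{\beta_0}_\Sigma .
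\]
The last three displays and the triangle inequality prove the first claim.

Since $1-e^{-tx}\ge x/(x+\mu)$, the variance part of $\out(\gf t)$ is at least $\frac{\sigma^2}n\trace(\Sigma\Sh\Sh_\mu^{-2})$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $l\ge\mu$. Then
\[
\ip v{\Sh\Sh_\mu^{-1}v}=1-\mu\ip v{\Sh_\mu^{-1}v}\ge\tfrac13,\qquad\ip v{\Sh v}\le\tfrac32l .
\]
The Cauchy--Schwarz inequality gives $l\ip v{\Sh\Sh_\mu^{-2}v}\ge2/27>1/14$. Summing over $p_t$ orthonormal eigenvectors of this kind proves the second claim.
\end{proof}

If the eigenvalues of $\Sigma$ are of order $j^{-\alpha}$ with $\alpha>1$, then $\mathcal N(1/t)\lesssim p_t$ whenever $p_t\ge1$. For a bounded signal-to-noise ratio and $1\le p_t\le c'n$, the choice $z=p_t$ then gives $\out(\cg{\tau_t})\lesssim\out(\gf t)$ with probability at least $1-2e^{-p_t}$, however large $p$ is.

\section{Explicit illustration}\label{sec:ex}

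The identities can be checked by hand for $H=\diag(3,1)$ and $q_0=(1,1)^\top$. The recursion \eqref{eq:cg} gives $a_1=\frac12$, $b_1=\frac14$ and $a_2=\frac23$, with iterates $\cg1=(\frac12,\frac12)^\top$ and $\cg2=(\frac13,1)^\top$. The jumps $0\to1$, $1\to0$ and $1\to2$ have rates $2$, $\frac12$ and $\frac32$. Hence $K_t$ takes the values $0,1,2$ with probabilities
\[
\tfrac12(e^{-t}+e^{-3t}),\qquad e^{-t}-e^{-3t},\qquad1-\tfrac32e^{-t}+\tfrac12e^{-3t}.
\]
It follows that $\Ec[\cg{K_t}]=(\frac13(1-e^{-3t}),1-e^{-t})^\top=\gf t$. Likewise, $\Ec\norm{\cg{K_t}}_H^2=\frac43-e^{-t}-\frac13e^{-3t}=\ip{q_0}{\gf t}$.

The second example concerns the converse comparison. By Theorem~\ref{thm:main}(a), the risk of $\cg{K_t}$ is never below that of $\gf t$. The authors of \cite{HRS} expected, in view of \cite{FK}, that no universal lower bound of this kind holds for the best CG iterate. This is indeed the case. Let $\lambda=0$, $n\ge p\ge3$ and $\Sh=\diag(1,\dots,1,\frac23,\frac13)$. Take Gaussian noise and $\beta_0=\theta(e_{p-1}+e_p)$ with $\theta\to\infty$.

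Let $\xi'$ consist of the first $p-2$ coordinates of $\xi$. The polynomial $P(x)=(1-3x)(1-\frac32x)$ satisfies $P(1)=1$, so $\norm{R_2(\Sh)Y}\le\norm{P(\Sh)Y}=\norm{\xi'}$. This forces $R_2(\frac13)\to0$ and $R_2(\frac23)\to0$, and hence $R_2\to P$. The last two coordinates of $R_2(\Sh)Y$ then have squared norm at most $(1-R_2(1)^2)\norm{\xi'}^2\to0$. The loss $\norm{\xi-R_2(\Sh)Y}^2$ therefore tends to $\xi_{p-1}^2+\xi_p^2$, and it is dominated by $4\norm\xi^2$. The GF bias, in contrast, diverges uniformly on bounded time intervals. Consequently,
\[
\pure(\cg2)\to\frac{2\sigma^2}n,\qquad\inf_{t\ge0}\pure(\gf t)\to\frac{p\sigma^2}n .
\]

\section{Conclusion}\label{sec:concl}

Gradient flow and ridge regression are averages of conjugate gradient iterates, and the dispersion of the iterates around these averages is explicit. This turns the comparison theorem of \cite{HRS} into an identity at the index $K_{2t}$ and sharpens it at the index $\tau_t$. Under random effects it gives the exact worst-case cost of using the CG path instead of the Bayes estimator, a factor of $2$.

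The factor $\kappa_{t,\lambda}$ is optimal for the index $K_{2t}$. We do not claim that it is optimal for the oracle iterate at a fixed signal, nor that the additional factors $2$ and $11/5$ for the non-randomised indices are best possible. Proposition~\ref{prop:out} involves the signal-to-noise ratio and requires $\mathcal N(1/t)\lesssim n$. A comparison of the out-of-sample risks close to interpolation remains open.

\begin{thebibliography}{99}

\bibitem{AKT} Ali, A., Kolter, J.Z., Tibshirani, R.J.: A continuous-time view of early stopping for least squares regression. In: Proceedings of AISTATS, PMLR \textbf{89}, 1370--1378 (2019)

\bibitem{BK} Blanchard, G., Kr\"amer, N.: Convergence rates of kernel conjugate gradient for random design regression. Anal.\ Appl.\ \textbf{14}(6), 763--794 (2016)

\bibitem{Car} Carne, T.K.: A transmutation formula for Markov chains. Bull.\ Sci.\ Math.\ \textbf{109}, 399--405 (1985)

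\bibitem{CGM} Castelli, L., Gannaz, I., Marteau, C.: Regularization and prediction results for PLS regression. arXiv:2410.10237 (2024)

\bibitem{FK} Finocchio, G., Krivobokova, T.: An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377 (2023)

\bibitem{FF} Frank, I.E., Friedman, J.H.: A statistical view of some chemometrics regression tools. Technometrics \textbf{35}(2), 109--135 (1993)

\bibitem{Hel} Helland, I.S.: Partial least squares regression and statistical models. Scand.\ J.\ Stat.\ \textbf{17}(2), 97--114 (1990)

\bibitem{HS} Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J.\ Res.\ Natl.\ Bur.\ Stand.\ \textbf{49}(6), 409--436 (1952)

\bibitem{HL} Hochbruck, M., Lubich, C.: On Krylov subspace approximations to the matrix exponential operator. SIAM J.\ Numer.\ Anal.\ \textbf{34}(5), 1911--1925 (1997)

\bibitem{HR} Hucker, L., Rei\ss, M.: Early stopping for conjugate gradients in statistical inverse problems. Numer.\ Math.\ \textbf{157}(5), 1739--1791 (2025)

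\bibitem{HRS} Hucker, L., Rei\ss, M., Stark, T.: Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542 (2025)

\bibitem{Jol} Jolakoski, P.: Ridge regression from Poisson resetting: a renewal perspective on spectral regularization. arXiv:2605.30059 (2026)

\bibitem{KM} Karlin, S., McGregor, J.L.: The differential equations of birth-and-death processes, and the Stieltjes moment problem. Trans.\ Amer.\ Math.\ Soc.\ \textbf{85}, 489--546 (1957)

\bibitem{Kim} Kim, J., Fu, H., Bartlett, P., Lee, J.D., Wu, J.: Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440 (2026)

\bibitem{KL} Koltchinskii, V., Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. Bernoulli \textbf{23}(1), 110--133 (2017)

\bibitem{LGH} Lu, T., Goodhill, G.J., Hu, H.: Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122 (2026)

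\bibitem{Nem} Nemirovskii, A.S.: The regularizing properties of the adjoint gradient method in ill-posed problems. USSR Comput.\ Math.\ Math.\ Phys.\ \textbf{26}(2), 7--16 (1986)

\bibitem{PJ} Phatak, A., de Jong, S.: The geometry of partial least squares. J.\ Chemom.\ \textbf{11}(4), 311--338 (1997)

\bibitem{Pot} Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., Cunningham, J.P.: Bias-free scalable Gaussian processes via randomized truncations. In: Proceedings of ICML, PMLR \textbf{139} (2021)

\bibitem{Tib} Tibshirani, R.J.: Contribution to Oberwolfach Report No.~46/2022, Proposition~1 (2022)

\bibitem{Wu} Wu, J., Bartlett, P.L., Kakade, S.M., Lee, J.D., Yu, B.: Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251 (2025)

\end{thebibliography}

\end{document}
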